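\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}

\title{How Flexible Can a Race Imputation Model Be?\\ An Entropy Threshold for the Dual-Bootstrap over Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Racial disparities are often estimated by fitting race probabilities on one dataset and using them to weight outcomes in another. The dual-bootstrap quantifies the resulting uncertainty by resampling both datasets. We ask how large the race model can be before no fitting algorithm makes this strategy work. We assume binary race, bounded outcomes, two samples of size $n$ from one population, and a correctly specified class of probabilities, bounded away from 0 and 1, with uniform entropy $O(\epsilon^{-\gamma})$. For every convex class with $\gamma<1$, we construct one learner that gives root-$n$ estimates for all outcomes, and asymptotically valid dual-bootstrap intervals at every nondegenerate law. For every $\gamma>1$, there is a convex class on which no learner does so. More precisely, up to logarithms, the minimax rate of weighting estimators over the hardest convex class is $n^{-1/2}$ for $\gamma\le1$, $n^{-1/(2\gamma)}$ for $1\le\gamma\le2$, and $n^{-1/(2+\gamma)}$ for $\gamma\ge2$. Without convexity, it is $n^{-1/(2+\gamma)}$ throughout. Estimators that are nonlinear in the outcomes remain root-$n$ for all $\gamma<2$, so the loss is caused by weighting itself. For periodic Barron classes of order $s$ in dimension $d$, the threshold is $s=d/2$. Below it, every learner fails along a subsequence at a generic fixed law.
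\end{abstract}

\section{Introduction}

Datasets that record audits, loans or diagnoses often do not record race. An analyst therefore fits race probabilities on a separate training dataset and uses them as weights. The fit does not involve the outcome, so one set of probabilities can serve any number of later studies.

Lu et al.\ (2024) point out that the error of this fit belongs in the confidence interval. Their \textit{dual-bootstrap} resamples both datasets and refits the race model on each draw. They prove its validity for logistic regression, apply it with a random forest, and leave open what happens beyond the $Z$-estimation framework.

We study this question for all fitting algorithms at once. Suppose that the true race probability lies in a known class with uniform metric entropy $O(\epsilon^{-\gamma})$, and that the outcome regression is unrestricted. The natural conjecture is that a sufficiently undersmoothed learner works whenever $\gamma<2$. Such classes are Donsker, their empirical processes can be bootstrapped (Gin\'e and Zinn, 1990), and the disparity can be estimated at the root-$n$ rate. This conjecture is false. For convex classes the threshold is $\gamma=1$, and without convexity no positive $\gamma$ suffices.

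We make three contributions, under the assumptions of Section~\ref{sec:setup}. First, for every convex class with $\gamma<1$, we construct a learner for which the dual-bootstrap is valid. It needs no knowledge of the proxy distribution and no smoothness of either that distribution or the outcome regression.

Second, we determine the cost of exceeding the threshold. Table~\ref{tab} gives the minimax exponent over the hardest class with each entropy exponent. The lower bounds cover every estimator that is linear in the outcomes, with arbitrary signed and data-dependent weights. The upper bounds are attained by the usual estimator with genuine probabilities as weights. For $1<\gamma<2$, the rate $n^{-1/(2\gamma)}$ is faster than the rate $n^{-1/(2+\gamma)}$ for learning the race probability, but slower than the rate for estimating the disparity by other means.

Third, we show that failure is not confined to artificial classes or to laws that change with $n$. It occurs at a generic fixed law in periodic versions of the classes that Barron (1993) used to analyze neural networks, already with three proxies.

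\begin{table}[h]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Model class & $0<\gamma\le1$ & $1\le\gamma\le2$ & $\gamma\ge2$\\
\midrule
Convex & $1/2$ & $1/(2\gamma)$ & $1/(2+\gamma)$\\
Arbitrary & $1/(2+\gamma)$ & $1/(2+\gamma)$ & $1/(2+\gamma)$\\
\bottomrule
\end{tabular}
\caption{The exponent $e$ for which the best weighting estimator has worst-case error $n^{-e}$, up to logarithms, over the hardest class with entropy $O(\epsilon^{-\gamma})$.\label{tab}}
\end{table}

\section{Related Work}

The weighting estimator is analyzed by Chen et al.\ (2019). Kallus et al.\ (2022) and Elzayn et al.\ (2023) study what can be learned when its identifying assumption fails. We maintain that assumption, so the errors studied here arise even when the disparity is identified.

Tang and Westling (2024) give conditions for bootstrap consistency with machine-learned nuisances, including negligibility of a remainder term. Lin and Han (2026) treat double/debiased estimators. Our question is whether any learner that ignores the outcome can make the remainder negligible.

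That question is a version of the plug-in problem of Bickel and Ritov (2003), who ask when one function estimate can serve many functionals. Positive results are known for series and sieve estimators under approximation conditions (Newey, 1994; Shen, 1997; Han and Ding, 2026). Qiu et al.\ (2021) obtain them for more flexible learners, under conditions on the functional. We assume only entropy and convexity, allow every bounded outcome, and do not require the learner to be optimal for prediction.

Among lower bounds, Robins et al.\ (2009) treat unrestricted estimators under smoothness assumptions, and Balakrishnan et al.\ (2023) treat models defined by the accuracy of a pilot estimate. Closest in spirit are the unavoidable bias--variance trade-offs of Derumigny and Schmidt-Hieber (2023). To our knowledge, the threshold $\gamma=1$ and the exponent $1/(2\gamma)$ for general convex classes have not appeared in this literature.

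Several ingredients are borrowed. The upper bound $n^{-1/(2+\gamma)}$ follows from Rakhlin et al.\ (2017). Proposition~\ref{prop} is the minimax balancing argument of Kallus (2020) and Hirshberg and Wager (2021). Lemma~\ref{lem:geo} is an entropy form of an inequality of Milman and Pisier (1987); see also Pisier (1989). Lemma~\ref{lem:new} adapts the forward and reverse martingale argument of Aden-Ali et al.\ (2023). The lower bounds use moment matching (as in Wu and Yang, 2016) and low-degree expansions of likelihood ratios (as in Kunisky et al., 2019).

\section{Setup and Notation}\label{sec:setup}

We observe a training dataset $\T=\{(Z_i,A_i)\}_{i=1}^n$ and an independent primary dataset $\{(Z_i',Y_i)\}_{i=1}^n$, each i.i.d.\ from the same population. The proxy $Z$ has an unknown law $P$ on a standard Borel space $\mathcal Z$. Race is $A\in\{0,1\}$, and $|Y|\le1$. Write $p(z)=\Pr(A=1\mid Z=z)$ and $m(z)=\E[Y\mid Z=z]$. The estimand is $\delta=\mu_1-\mu_0$, where $\mu_a=\E[Y\mid A=a]$.

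As in Lu et al.\ (2024), we assume $\E[\operatorname{Cov}(A,Y\mid Z)]=0$. With $\pi=\E p(Z)$, this gives
\begin{equation}\label{eq:delta}
\delta=\Gamma\big(\E[p(Z)Y],\pi,\E Y\big)=\frac{\operatorname{Cov}(p(Z),m(Z))}{\pi(1-\pi)},
\qquad \Gamma(x,y,z)\equiv\frac xy-\frac{z-x}{1-y}.
\end{equation}

\begin{assumption}\label{ass}
The function $p$ belongs to a known class $\F$ of functions into $[\eta,1-\eta]$, where $0<\eta<1/2$. For every finitely supported law $Q$ and every $\epsilon>0$, the class can be covered by at most $\exp(K\epsilon^{-\gamma})$ balls of radius $\epsilon$ in $L^2(Q)$. For measurability, $\F$ has a countable subset that is dense under pointwise convergence.
\end{assumption}

Let $\mathcal M(\F)$ be the set of all such population laws. A \textit{learner} maps $\T$ to a function $\hat f:\mathcal Z\to[0,1]$, which need not lie in $\F$. Its disparity estimate is
\begin{equation}\label{eq:est}
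\hat\delta=\frac{\sum_i\hat f(Z_i')Y_i}{\sum_i\hat f(Z_i')}-\frac{\sum_i\{1-\hat f(Z_i')\}Y_i}{\sum_i\{1-\hat f(Z_i')\}},
\end{equation}
with $0/0=0$. The dual-bootstrap resamples each dataset with replacement, refits $\hat f$, and recomputes \eqref{eq:est} to obtain $\hat\delta^*$. For fixed $\alpha\in(0,1)$, let $\mathrm{CI}$ be the closed interval between the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\delta^*$, and let $|\mathrm{CI}|$ be its length.

A \textit{weighting estimator} is any estimator $n^{-1}\sum_iw_iY_i$ whose weights are functions of $\T$, the primary proxies and independent randomness. Examples include \eqref{eq:est}, its thresholded version, and the slope from regressing $Y$ on $\hat f(Z')$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(P)$ norm, $\|w\|_n^2=n^{-1}\sum_iw_i^2$, and $\ell=\log n$. Positive constants $c,C$ may depend on $(\gamma,K,\eta)$ and change between lines.

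\section{The Reach of the Dual-Bootstrap}

\subsection{General Procedure}\label{sec:proc}

Let $\F$ be convex and $\gamma<2$. Noise in individual imputations averages out in \eqref{eq:est}, whereas bias does not. We therefore estimate nearly $n$ directions of $p$ without shrinkage, and use constrained least squares for the rest. The directions are chosen to make the rest easy to estimate.

Fix nested finite partitions $\Pi_n$ that generate the Borel sets of $\mathcal Z$, with $\Pi_n$ having at most $\max(1,\ell)$ cells. Put $\lambda=\ell^{-2}$. Below a sufficiently large constant sample size, the learner returns $1/2$. Otherwise it proceeds as follows.

\begin{description}
\item[Step 1: Leave-one-out predictions.] Given $N\in[n/2,n]$ records $(z_i,A_i)$, start with $S=\{1,\dots,N\}$. Repeat the following while $|S|>n^{1/3}$.
\begin{enumerate}
\item Let $\mathcal C\subset\R^S$ be the closure of $\{(f(z_i))_{i\in S}:f\in\F\}$. Take the subspace given by Lemma~\ref{lem:geo} for $D=(\mathcal C-\mathcal C)/\sqrt{|S|}$ and $k=\lfloor\lambda^2|S|/2\rfloor$. Enlarge it by the indicator vectors of the cells of $\Pi_n$. Let $H$ be the orthogonal projection onto the result.
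\item Let $\hat t$ be the Euclidean projection of $(A_i)_{i\in S}$ onto $(I-H)\mathcal C$. Let $\tilde t_j$ be the value of $\hat t_j$ when $A_j$ is replaced by 0.
\item For each $j\in G\equiv\{j\in S:H_{jj}\le\lambda\}$, let $q_j$ be
\[
\frac{\sum_{i\in S\setminus\{j\}}H_{ji}A_i+\tilde t_j}{1-H_{jj}},
\]
clipped to $[\eta/2,1-\eta/2]$. Remove $G$ from $S$.
\end{enumerate}
Set $q_j=1/2$ for the remaining records. Finally, average each record's prediction over all orderings of the input. Since $q_j$ never uses $A_j$, this defines a rule $q(z;\text{other records})$ that is symmetric in the other records.

\item[Step 2: Averaging.] With $R_i=(Z_i,A_i)$ and $\mathcal I=\{N:n-\lceil n/\ell\rceil<N\le n\}$, return
\[
\hat f(z)=\frac1{|\mathcal I|}\sum_{N\in\mathcal I}q(z;R_1,\dots,R_{N-1}).
\]

\item[Step 3: Repeated records.] If record $i$ appears $W_i$ times in a resample, apply Steps 1--2 separately to each nonempty layer $\{i:W_i\ge r\}$, $r\ge1$, using that layer's sample size. Average the fits in proportion to the layer sizes.
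\end{description}

\begin{theorem}[Attainable rates]\label{thm:up}
Under Assumption~\ref{ass}, there is a learner with values in $[\eta/2,1-\eta/2]$ for which \eqref{eq:est} satisfies, for $n\ge2$,
\[
\sup_{\mathcal M(\F)}\E|\hat\delta-\delta|\le C
\begin{cases}
n^{-1/2}&\text{if $\F$ is convex and }\gamma<1,\\
n^{-1/(2\gamma)}(\log n)^{2/\gamma}&\text{if $\F$ is convex and }1\le\gamma<2,\\
n^{-1/(2+\gamma)}&\text{otherwise.}
\end{cases}
\]
In the first two cases, it is the learner above.
\end{theorem}

\begin{theorem}[Validity]\label{thm:boot}
Suppose Assumption~\ref{ass} holds, $\F$ is convex and $\gamma<1$. Use the learner above. Fix any law in $\mathcal M(\F)$ and define
\[
\phi_T=\{A-p(Z)\}\left\{\frac{m(Z)-\mu_1}{\pi}+\frac{m(Z)-\mu_0}{1-\pi}\right\},\qquad
\phi_P=\frac{p(Z)(Y-\mu_1)}{\pi}-\frac{\{1-p(Z)\}(Y-\mu_0)}{1-\pi}.
\]
Let $\sigma^2=\E\phi_T^2+\E\phi_P^2$. Then $\sqrt n(\hat\delta-\delta)$ converges in law to $\mathcal N(0,\sigma^2)$, and the conditional law of $\sqrt n(\hat\delta^*-\hat\delta)$ converges to the same limit in probability. If $\sigma>0$, then $\Pr(\delta\in\mathrm{CI})\to1-\alpha$ and $|\mathrm{CI}|=O_P(n^{-1/2})$.
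\end{theorem}

The two terms of $\sigma^2$ correspond to the measurement and sampling uncertainty of Lu et al.\ (2024). Appendix~\ref{app:up} proves both theorems.

\subsection{Limits That Apply to Every Learner}

\begin{theorem}[Matching lower bounds]\label{thm:low}
Fix $\eta\in(0,1/2)$. In each of the following cases, there is a class $\F$ on a countable proxy space that satisfies Assumption~\ref{ass} for some $K$ and has the property below:
\begin{enumerate}
\item[(a)] $1<\gamma<2$, $\F$ is convex, and $e=1/(2\gamma)$;
\item[(b)] $\gamma\ge2$, $\F$ is convex, and $e=1/(2+\gamma)$;
\item[(c)] $\gamma>0$, $\F$ need not be convex, and $e=1/(2+\gamma)$.
\end{enumerate}
There is a constant $C$ such that, with $r_n=n^{-e}(\log n)^{-C}$, every sequence of weighting estimators satisfies
\[
\inf_{\mathcal M(\F)}\Pr\big(|\hat\delta-\delta|\le r_n\big)\to0,
\]
and the dual-bootstrap based on any learner satisfies
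\[
\inf_{\mathcal M(\F)}\Pr\big(\delta\in\mathrm{CI}\text{ and }|\mathrm{CI}|\le r_n\big)\to0.
\]
\end{theorem}

The rate $n^{-1/2}$ cannot be improved even when a nonconstant $p$ is known, by the usual two-point argument for a mean. Theorems~\ref{thm:up} and~\ref{thm:low} therefore establish Table~\ref{tab}.

The middle exponent has a simple origin. A convex class with entropy exponent $\gamma$ can contain sums of about $L=n^{1-1/\gamma}$ nearly orthogonal patterns, each of size $n^{-1/2}$. No single pattern can be detected, and there are too many candidates to correct for all of them. An outcome aligned with their sum then produces an error of order $\sqrt{L/n}=n^{-1/(2\gamma)}$. Appendix~\ref{app:low} gives the proof.

The obstruction disappears if the outcomes may be used nonlinearly. We record this essentially known fact for comparison.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass} with $\gamma<2$, whether or not $\F$ is convex, some estimator $\tilde\delta$ satisfies $\sup_{\mathcal M(\F)}\E|\tilde\delta-\delta|\le Cn^{-1/2}$.
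\end{proposition}

\section{Special Case: Barron Classes}\label{sec:barron}

Let $\varphi_1,\varphi_2,\dots$ be the nonconstant functions in the real orthonormal trigonometric basis on $[0,1]^d$, ordered by the length of their frequencies. For $s>0$, put $\beta=s/d$ and $\rho_k=c_0k^{-\beta}$, where $0<c_0\le(1/2-\eta)/\sqrt2$. The periodic Barron class of order $s$ is
\[
\mathcal B=\Big\{\tfrac12+\sum_kx_k\varphi_k:\ \sum_k|x_k|/\rho_k\le1\Big\}.
\]
If a bounded class has covering numbers $O(\epsilon^{-V})$ in $L^2(Q)$, its closed convex hull has entropy $O(\epsilon^{-2V/(V+2)})$, uniformly in $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Applying this to $\{\pm\rho_k\varphi_k\}$ with $V=1/\beta$ shows that $\mathcal B$ satisfies Assumption~\ref{ass} with $\gamma=2d/(d+2s)<2$. Thus the disparity is root-$n$ estimable for every $s$ and $d$, and Theorem~\ref{thm:boot} applies when $s>d/2$.

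For the converse, let $P$ be uniform and known. Let $Y=m(Z)+U$, with $U$ independent of $(Z,A)$ and uniform on $[-1/2,1/2]$. Let $\Theta$ be the set of pairs $(p,m)$ with $p\in\mathcal B$, $m$ continuous and $|m|\le1/2$. It is complete in the supremum metric. Call a weighting estimator \textit{stable} if $\sup_\Theta\Pr(\|w\|_n>B)\to0$ for some constant $B$.

\begin{theorem}[Generic failure]\label{thm:barron}
Let $s<d/2$ and $r_n=n^{-(d+4s)/(4d+4s)}(\log n)^{-3}$, so that $\sqrt n\,r_n\to\infty$. For every sequence of weighting estimators, there is a dense $G_\delta$ subset of $\Theta$ on which
\[
\liminf_n\Pr\big(|\hat\delta-\delta|\le r_n\big)=0.
\]
For every learner, there is such a subset on which $\liminf_n\Pr(\delta\in\mathrm{CI},\ |\mathrm{CI}|\le r_n)=0$. For stable estimators, and for learners with values in $[\eta/2,1-\eta/2]$, the respective conclusions hold with $r_n=n^{-1/4-s/(2d)}(\log n)^{-3}$.
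\end{theorem}

The last exponent equals $1/(2\gamma)$. Hence our learner is optimal on $\mathcal B$ among stable estimators, up to logarithms.

\section{Discussion}

A set of race probabilities that is fit once and reused for every outcome has a statistical price. For convex classes with $\gamma<1$, that price does not affect the rate, and the dual-bootstrap accounts for the uncertainty of the fit. For larger classes it can be polynomial in $n$, even under correct specification. No change of learner removes it. An analyst who needs root-$n$ accuracy over such a class must restrict the outcome regression or let the outcomes inform the fit.

These results have limits. Table~\ref{tab} concerns the hardest class with a given entropy, and particular classes can be easier. At $\gamma=1$ we determine the rate only up to logarithms and do not settle bootstrap validity. Coverage in Theorem~\ref{thm:boot} is pointwise in the law, although the risk bound is uniform. Our learner establishes what is attainable; we make no claim about its computational cost or finite-sample performance. Finally, the upper bounds use overlap and a common proxy distribution in the two datasets. Relaxing these conditions would be useful for surname-based imputation.

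\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. \textit{FOCS}.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \textit{IEEE Trans. Inform. Theory}, 39.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in.'' \textit{Ann. Statist.}, 31.

Chen, J., Kallus, N., Mao, X., Svacha, G., and Udell, M. (2019). Fairness under unawareness: Assessing disparity when protected class is unobserved. \textit{FAT*}.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \textit{Ann. Statist.}, 51.

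Elzayn, H., et al.\ (2023). Measuring and mitigating racial disparities in tax audits. SIEPR working paper.

Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures. \textit{Ann. Probab.}, 18.

Han, F. and Ding, P. (2026). Imputation is all you need: Double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \textit{Ann. Statist.}, 49.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \textit{J. Mach. Learn. Res.}, 21.

Kallus, N., Mao, X., and Zhou, A. (2022). Assessing algorithmic fairness with unobserved protected class using data combination. \textit{Management Science}, 68.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

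Lin, Z. and Han, F. (2026). Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.

Lu, B., Wan, J., Ouyang, D., Goldin, J., and Ho, D. E. (2024). Quantifying the uncertainty of imputed demographic disparity estimates: The dual-bootstrap. arXiv:2403.06238.

Milman, V. D. and Pisier, G. (1987). Gaussian processes and mixed volumes. \textit{Ann. Probab.}, 15.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \textit{Econometrica}, 62.

Pisier, G. (1989). \textit{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

Qiu, H., Luedtke, A., and Carone, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. \textit{Bernoulli}, 27.

Rakhlin, A., Sridharan, K., and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. \textit{Bernoulli}, 23.

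Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \textit{Electron. J. Stat.}, 3.

Shen, X. (1997). On methods of sieves and penalization. \textit{Ann. Statist.}, 25.

Tang, Z. and Westling, T. (2024). Consistency of the bootstrap for asymptotically linear estimators based on machine learning. arXiv:2404.03064.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \textit{Found. Trends Mach. Learn.}, 8.

van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \textit{IEEE Trans. Inform. Theory}, 62.

\endgroup

\appendix

\section{Proofs of the Upper Bounds}\label{app:up}

\subsection{Choosing the Subspace}

Let $g$ denote a standard Gaussian vector. We use Pisier's $K$-convexity inequality (Pisier, 1989, Chapter 2): for any norm $\|\cdot\|_D$ on $\R^N$ and any square-integrable map $x:\R^N\to\R^N$,
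\begin{equation}\label{eq:pisier}
\Big(\E\Big\|\sum_ig_i\,\E[g_ix(g)]\Big\|_D^2\Big)^{1/2}\le C\log(2N)\big(\E\|x(g)\|_D^2\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:geo}
Let $D\subset\R^N$ be compact, convex and symmetric, with Euclidean entropy at most $C\epsilon^{-\gamma}$, where $\gamma<2$. For each integer $k\ge1$, there is a subspace $V$ of dimension at most $k$ such that the orthogonal projection $H$ onto any subspace containing $V$ satisfies
\[
\E\sup_{x\in D}\langle g,(I-H)x\rangle\le Ck^{1/2-1/\gamma}\log(2N).
\]
\end{lemma}

\begin{proof}
Work in the span of $D$, where $D$ is the unit ball of a norm $\|\cdot\|_D$. Define a norm on matrices by $\omega(T)=\E\sup_{x\in D}\langle g,Tx\rangle$. Let $M$ have dual norm 1 for the trace inner product. We first bound its singular values $s_1\ge s_2\ge\cdots$.

The quantity $\omega(T)$ is the $L^1$ norm of $g\mapsto T^\top g$, measured in the norm dual to $\|\cdot\|_D$. By Hahn--Banach and $L^1$--$L^\infty$ duality, $M=\E[g\,x(g)^\top]$ for some $D$-valued map $x$. By \eqref{eq:pisier} and Markov's inequality,
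\[
\Pr(M^\top g\in\kappa D)\ge3/4,\qquad\kappa=C\log(2N).
\]
Cover $\kappa D$ by at most $e^j$ balls of radius $u=C\kappa j^{-1/\gamma}$. If $s_j>0$, the projection of $M^\top g$ on its first $j$ principal directions has density at most $(2\pi s_j^2)^{-j/2}$. A $j$-dimensional ball of radius $u$ has volume at most $(2\pi eu^2/j)^{j/2}$. Thus $3/4\le\{e^{3/2}u/(s_j\sqrt j)\}^j$, which gives $s_j\le C\kappa j^{-1/2-1/\gamma}$. These bounds are summable because $\gamma<2$. Splitting the sum at $k/4$ yields
\[
\operatorname{tr}M\le\sum_js_j\le\tfrac12\sqrt k\,\|M\|_{\HS}+C\kappa k^{1/2-1/\gamma}.
\]
This holds for every $M$ of dual norm 1. The separating hyperplane theorem therefore gives a decomposition $I=T_1+T_2$ with $\omega(T_1)\le C\kappa k^{1/2-1/\gamma}$ and $\|T_2\|_{\HS}\le\sqrt k/2$.

Let $V$ be spanned by the right singular vectors of $T_1$ with singular value below $1/2$. Each unit vector $v\in V$ has $|T_2v|\ge1/2$, so $\dim V\le k$. Also $|(I-H)x|\le2|T_1x|$ on the span of $D$. The Sudakov--Fernique inequality bounds the required expectation by $2\omega(T_1)$.
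\end{proof}

To make the learner measurable, take the first subspace in a fixed enumeration of rational subspaces of dimension at most $k$ that satisfies this bound with twice the constant.

\subsection{Leave-One-Out Error}

Write $\xi_i=A_i-p(z_i)$, and set
\[
b_n=\ell^{2/\gamma}n^{-1/2}\max\big\{n^{(1-1/\gamma)/2},\,n^{(1-1/\gamma)/6}\big\}.
\]
Then $b_n=o(n^{-1/2})$ if $\gamma<1$, and $b_n=\ell^{2/\gamma}n^{-1/(2\gamma)}$ if $\gamma\ge1$.

\begin{lemma}\label{lem:loo}
Let $\F$ be convex and $\gamma<2$. Fix $z_1,\dots,z_N$ with $n/2\le N\le n$, and write $p_j=p(z_j)$. For any $v\in[-1,1]^N$ and any $\bar v\in\R^N$ that is constant on the cells of $\Pi_n$, the predictions of Step 1 satisfy
\begin{align}
\frac1N\sum_j\E(q_j-p_j)^2&\le C\lambda,\label{eq:l2}\\
\E\Big|\frac1N\sum_jv_j(q_j-p_j-\xi_j)\Big|&\le C\Big(b_n+\frac1{\ell\sqrt n}\Big)+\frac{|v-\bar v|}N.\label{eq:lin}
\end{align}
\end{lemma}

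\begin{proof}
By Jensen's inequality, it suffices to treat one ordering. At each stage $\operatorname{tr}H\le\lambda^2|S|$, so $|S\setminus G|\le\lambda|S|$. In particular, there are at most $\ell$ stages.

\textit{The nonlinear part.} Fix a stage and put $t=(I-H)(p_i)_{i\in S}$. The defining inequality for a convex projection gives $|\hat t-t|^2\le\langle\xi,\hat t-t\rangle$. By symmetrization, contraction, comparison of signs with Gaussians, and Lemma~\ref{lem:geo},
\begin{equation}\label{eq:omega}
\E|\hat t-t|^2\le\E\langle\xi,\hat t-t\rangle\le C\sqrt{|S|}\,k^{1/2-1/\gamma}\ell\le C\Omega_S,
\qquad\Omega_S\equiv\ell^{4/\gamma-1}|S|^{1-1/\gamma}.
\end{equation}
Let $\Delta_j$ be the change in $\hat t_j$ when $A_j$ moves from 0 to 1. Convex projections are monotone and 1-Lipschitz, so $0\le\Delta_j\le1$. Conditioning on the other labels gives
\[
\E\langle\xi,\hat t-t\rangle=\sum_{j\in S}p_j(1-p_j)\,\E\Delta_j.
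\]
By overlap and \eqref{eq:omega}, $\sum_j\E\Delta_j^2\le C\Omega_S$. Since $|\tilde t_j-\hat t_j|\le\Delta_j$, we obtain $\E|\tilde t-t|^2\le C\Omega_S$.

\textit{Clipping.} For $j\in G$, the identity $(1-H_{jj})p_j=\sum_{i\ne j}H_{ji}p_i+t_j$ shows that the unclipped prediction is
\[
p_j+\nu_j+\frac{\tilde t_j-t_j}{1-H_{jj}},\qquad\nu_j\equiv\frac{\sum_{i\ne j}H_{ji}\xi_i}{1-H_{jj}}.
\]
The squared coefficients of $\nu_j$ sum to $H_{jj}/(1-H_{jj})\le2\lambda$. Hence $\E\nu_j^2\le2\lambda$, and Hoeffding's inequality gives $\E[\nu_j^2\,1\{|\nu_j|>\eta/2\}]\le Ce^{-c\ell^2}$. Clipping is 1-Lipschitz, so $q_j-p_j=\nu_j+e_j$ with
\[
|e_j|\le2|\tilde t_j-t_j|+|\nu_j|\,1\{|\nu_j|>\eta/2\}.
\]
Summing over stages, each of which has $n^{1/3}<|S|\le n$, gives $N^{-1}\sum_j\E e_j^2\le Cb_n^2$. The records that receive the default prediction contribute at most $Cn^{-2/3}$ to the average absolute or squared error. This proves \eqref{eq:l2}, and shows that the $e_j$ and the defaults contribute at most $C(b_n+n^{-2/3})$ to \eqref{eq:lin}.

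\textit{The linear part.} At each stage, $\sum_{j\in G}v_j\nu_j=\langle a_S,\xi\rangle$, where
\[
a_S=(H-\operatorname{diag}H)u,\qquad u_j=\frac{v_j1\{j\in G\}}{1-H_{jj}}.
\]
Always $|a_S|\le C\sqrt{|S|}$, so the vectors from all stages after the first have total norm at most $C\sqrt{\lambda N}$. At the first stage, $|u-v|$ and $|(\operatorname{diag}H)u|$ are at most $C\sqrt{\lambda N}$. Also $|Hv-v|\le|v-\bar v|$, because $H\bar v=\bar v$. Extending each $a_S$ by zeros, we conclude that
\[
\Big|\sum_Sa_S-v\Big|\le C\sqrt{\lambda N}+|v-\bar v|.
\]
Since $\E|\langle a,\xi\rangle|\le|a|$ for deterministic $a$, \eqref{eq:lin} follows.
\end{proof}

\subsection{From Training Records to New Individuals}

\begin{lemma}\label{lem:new}
Let $\F$ be convex and $\gamma<2$. For measurable $v:\mathcal Z\to[-1,1]$, let $v_n$ be its conditional expectation given $\Pi_n$ under $P$. The output of Step 2 satisfies $\E\|\hat f-p\|^2\le C\lambda$ and
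\[
\E\Big|\int v(\hat f-p)\,dP-\frac1n\sum_{i=1}^nv(Z_i)\xi_i\Big|\le Cb_n+\frac C{\sqrt n}\big(\ell^{-1/2}+\|v-v_n\|\big).
\]
\end{lemma}

\begin{proof}
Put $f_N=q(\,\cdot\,;R_1,\dots,R_{N-1})$ and $J_N=v(Z_N)\{f_N(Z_N)-p(Z_N)\}$. By exchangeability and \eqref{eq:l2}, $\E J_N^2\le\E\|f_N-p\|^2\le C\lambda$. Jensen's inequality gives the first claim.

The variables $J_N-\int v(f_N-p)\,dP$ are martingale differences. Next, let $\mathcal G_N$ be generated by the unordered collection of the first $N$ records and by $R_{N+1},\dots,R_n$. These $\sigma$-fields decrease in $N$, and $J_N$ is $\mathcal G_{N-1}$-measurable. Thus the variables $J_N-\E[J_N\mid\mathcal G_N]$ are reverse martingale differences. Orthogonality within each sequence gives
\[
\E\Big|\int v(\hat f-p)\,dP-\frac1{|\mathcal I|}\sum_{N\in\mathcal I}\E[J_N\mid\mathcal G_N]\Big|\le C\sqrt{\frac\lambda{|\mathcal I|}}\le\frac C{\sqrt{n\ell}}.
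\]
By symmetry, $\E[J_N\mid\mathcal G_N]=N^{-1}\sum_{j\le N}v(Z_j)\{q_j-p(Z_j)\}$, with the $q_j$ computed on the first $N$ records. Conditionally on the proxies, \eqref{eq:lin} with $\bar v_j=v_n(Z_j)$ replaces this by $N^{-1}\sum_{j\le N}v(Z_j)\xi_j$, within the stated error. Replacing $N$ by $n$ in that average has mean squared error at most $1/N-1/n\le C/(n\ell)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

Let $P_n'$ denote the primary sample average, so that $\hat\delta=\Gamma(P_n'\hat fY,\,P_n'\hat f,\,P_n'Y)$. Since the samples are independent,
\begin{equation}\label{eq:split}
P_n'\hat fY=P_n'pY+\int m(\hat f-p)\,dP+\mathrm{Rem},\qquad\E\,\mathrm{Rem}^2\le n^{-1}\E\|\hat f-p\|^2.
\end{equation}
The same holds with $Y$ and $m$ replaced by 1. The map $\Gamma$ is Lipschitz on $[-1,1]\times[\eta/2,1-\eta/2]\times[-1,1]$. Lemma~\ref{lem:new} therefore gives $\E|\hat\delta-\delta|\le C(n^{-1/2}+b_n)$, proving the first two cases.

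For the third, Rakhlin et al.\ (2017, Theorem 2(ii)) show that, for responses in $[0,1]$ and a correctly specified class with empirical entropy at most $K\epsilon^{-\gamma}$, some estimator has $\E\|\hat f-p\|^2\le Cn^{-2/(2+\gamma)}$ uniformly over laws. Clip it to $[\eta,1-\eta]$ and apply \eqref{eq:split}. \qed

\subsection{Proof of Theorem \ref{thm:boot}}

By martingale convergence, $\|v-v_n\|\to0$. For $v\in\{m,1\}$, the remainder in Lemma~\ref{lem:new} at sample size $k$ therefore has absolute mean at most $\varepsilon_k/\sqrt k$, where $\varepsilon_k$ is bounded and tends to zero. By \eqref{eq:split} and the delta method,
\[
\hat\delta-\delta=\frac1n\sum_i(\phi_{T,i}+\phi_{P,i})+o_P(n^{-1/2}).
\]

Let $W_i$ and $W_i'$ be the resampling counts for the two datasets, and let $n_r=\#\{i:W_i\ge r\}$. Given the counts, each layer is an i.i.d.\ sample from the population. Applying Lemma~\ref{lem:new} to each layer gives
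\[
\sqrt n\,\E\Big|\int v(\hat f^*-p)\,dP-\frac1n\sum_iW_iv(Z_i)\xi_i\Big|\le\sum_{r\ge1}\E\big[\varepsilon_{n_r}\sqrt{n_r/n}\,\big].
\]
Each summand is at most $\max_{k\le n}\varepsilon_k\sqrt{k/n}\to0$. It is also at most $C/\sqrt{r!}$, since $\E n_r/n=\Pr(W_1\ge r)\le1/r!$. The sum tends to zero by dominated convergence. The same argument, with Jensen's inequality, gives $\E\|\hat f^*-p\|^2\to0$.

Conditionally on $\hat f^*$ and $W'$, the remainder in the resampled version of \eqref{eq:split} has second moment at most $n^{-2}\sum_iW_i'^2\,\|\hat f^*-p\|^2$. Its unconditional second moment is thus $o(1/n)$. The delta method now yields
\[
\hat\delta^*-\hat\delta=\frac1n\sum_i\big\{(W_i-1)\phi_{T,i}+(W_i'-1)\phi_{P,i}\big\}+o_P(n^{-1/2})
\]
in the joint law of data and counts. By Markov's inequality, the remainder is also conditionally negligible in probability. The ordinary and bootstrap central limit theorems for bounded means give both limits. If $\sigma>0$, the bootstrap quantiles converge, which gives the claims about $\mathrm{CI}$. \qed

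\subsection{Proof of Proposition \ref{prop}}

Choose $v\in[-1,1]^n$ to minimize
\[
\sup_{f\in\F}\Big|\frac1n\sum_iv_if(Z_i)-\frac1n\sum_iY_if(Z_i')\Big|.
\]
At the feasible point $v_i=m(Z_i)$, the objective is at most the sum of two centered empirical process suprema. Both classes inherit the entropy bound of $\F$, so Dudley's inequality bounds the expected minimum by $Cn^{-1/2}$. The minimizer does not use the race labels, so $\E|n^{-1}\sum_iv_i\xi_i|\le n^{-1/2}$. Hence $n^{-1}\sum_iv_iA_i$ estimates $\E[p(Z)Y]$ with mean absolute error at most $Cn^{-1/2}$. Insert it into $\Gamma$ together with $\bar A$, clipped to $[\eta,1-\eta]$, and $\bar Y$. \qed

\section{Proofs of the Lower Bounds}\label{app:low}

\subsection{Two Reductions}

Throughout, $Y=m(Z)+U$ with $|m|\le1/2$ and $U$ independent and uniform on $[-1/2,1/2]$. The identifying assumption then holds. Write $\operatorname{clip}$ for clipping to $[-1/2,1/2]$. Call a quantity \textit{negligible} if it is $o(n^{-k})$ for every $k$.

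First, large weights are too noisy. Given everything but the $U_i$, the variable $n^{-1}\sum_iw_iU_i$ is log-concave with variance $\|w\|_n^2/(12n)$. A log-concave density is bounded by the reciprocal of its standard deviation. Therefore
\begin{equation}\label{eq:big}
\Pr\big(|\hat\delta-\delta|\le r,\ \|w\|_n>B\big)\le7r\sqrt n/B.
\end{equation}
Given $B$, we write $\tilde w=w\,1\{\|w\|_n\le B\}$.

Second, $\hat\delta^*$ is itself a weighting estimator, with the resampling counts as its independent randomness. It falls in $\mathrm{CI}$ with conditional probability at least $1-\alpha$, so
\begin{equation}\label{eq:ci}
\Pr\big(\delta\in\mathrm{CI},\ |\mathrm{CI}|\le r\big)\le\Pr\big(|\hat\delta^*-\delta|\le r\big)/(1-\alpha).
\end{equation}
If the learner takes values in $[\eta/2,1-\eta/2]$, then $\hat\delta^*$ is stable, because its weights are at most $CW_i'$ in absolute value and $n^{-1}\sum_iW_i'^2\to2$ in probability. It thus suffices to prove the claims about weighting estimators.

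\subsection{Proof of Theorem \ref{thm:low}}

\paragraph{The class.} For each $j\ge1$, let $N=2^j$. With $c_1=\min(1/4,1/2-\eta)$, define
\[
\begin{array}{llll}
\text{case (a):}&a=c_1N^{-1/2}j^{-1},&L=\lfloor N^{1-1/\gamma}\rfloor,&q=j;\\[3pt]
\text{cases (b), (c):}&a=c_1N^{-1/(2+\gamma)}j^{-4/\gamma},&L=1,&q=\lceil jN^{\gamma/(2+\gamma)}\rceil.
\end{array}
\]
In all cases $aL\le c_1$ and $q\ge j\max(1,Na^2)$.

There is a random vector $\psi\in\{-1,1\}^N$ with at most $N^{q+2}$ possible values whose coordinates are $(q+2)$-wise independent uniform signs. To obtain one, evaluate a uniformly random polynomial of degree at most $q+1$ over the field with $N$ elements, and keep one bit of each value.

Let $\mathcal Z$ be the disjoint union of the sets $\mathcal Z_j=\{1,\dots,N\}\times\{0,1\}$. Regard $\psi$ as the function equal to $\psi(b)$ at $(b,1)\in\mathcal Z_j$ and zero elsewhere. Let $\mathcal D_j$ consist of 0 and all possible values of $\pm aL\psi$, so that $\log|\mathcal D_j|\le Cjq$. Take $\F=\frac12+\bigcup_j\mathcal D_j$ in case (c), and its convex hull in cases (a) and (b).

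\paragraph{Entropy.} Fix $Q$, and let $\mathcal H_j(\epsilon)$ be the entropy of the restriction of $\F$ to $\mathcal Z_j$ under $Q(\cdot\mid\mathcal Z_j)$. The total entropy is at most $\sum_j\mathcal H_j(\epsilon)$, summed over components of positive mass. If $aL\le\epsilon$, then $\mathcal H_j(\epsilon)=0$. Otherwise, approximating a convex combination by an average of randomly drawn vertices (Maurey's argument) gives
\[
\mathcal H_j(\epsilon)\le2(aL/\epsilon)^2\log|\mathcal D_j|.
\]
In cases (b) and (c), $\log|\mathcal D_j|\le Cj^{-2}a^{-\gamma}$. Thus $\mathcal H_j(\epsilon)\le Cj^{-2}\epsilon^{-\gamma}$, by the display and $\gamma\ge2$ in case (b), and by counting in case (c). These bounds are summable.

In case (a), the display gives $\mathcal H_j(\epsilon)\le CN^{1-2/\gamma}\epsilon^{-2}$. The terms with $N\ge\epsilon^{-\gamma}$ sum to at most $C\epsilon^{-\gamma}$. For smaller $N$, first cover at radius $N^{-1/\gamma}$, and then refine by the volume bound in dimension $N$. This gives $\mathcal H_j(\epsilon)\le CN+N\log(3N^{-1/\gamma}/\epsilon)$, and these terms also sum to at most $C\epsilon^{-\gamma}$. So Assumption~\ref{ass} holds.

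\paragraph{The prior.} Given large $n$, choose $j$ with $N/2<n\le N$. There is a function $\kappa:[0,1]\to[-1,1]$ such that
\begin{equation}\label{eq:mom}
\int_0^1u^i\kappa(u)\,du=0\quad(2\le i\le j),\qquad\int_0^1u\kappa(u)\,du\ge\frac1{16j^4}.
\end{equation}
To see this, let $R$ be a polynomial of degree at most $j$ with $R'(0)=1$. Markov's polynomial inequality $\|R'\|_\infty\le2j^2\|R\|_\infty$ gives $\|R\|_\infty\ge1/(2j^2)$. It also shows that $|R|\ge\|R\|_\infty/2$ on an interval of length $1/(4j^2)$. Hence the $L^1$ distance from $u$ to the span of $u^2,\dots,u^j$ is at least $1/(16j^4)$, and duality gives \eqref{eq:mom}.

Draw independent copies $\psi_1,\dots,\psi_L$ of $\psi$, and put $X=\sum_l\psi_l$ and $\Lambda=j\sqrt L$. Independently draw $u_1,\dots,u_N$ uniformly from $[0,1]$. On $\mathcal Z_j$, set
\[
P(b,1)=\frac{u_b}N,\qquad P(b,0)=\frac{1-u_b}N,\qquad p=\tfrac12+aX,\qquad m(b,1)=\kappa(u_b)\operatorname{clip}(X_b/\Lambda),
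\]
with $m=0$ elsewhere. These laws belong to $\mathcal M(\F)$. Probabilities below include the draw from this prior.

By Hoeffding's inequality and a union bound, no $X_b/\Lambda$ is clipped, with probability tending to one. The pairs $(u_b,X_b)$ are pairwise independent, with $\E X_b=0$, $\E X_b^2=L$ and $\E X_b^4\le3L^2$. Chebyshev's inequality then gives
\[
\operatorname{Cov}_P(p,m)=\frac{aL}\Lambda\Big\{\int_0^1u\kappa(u)\,du+O_P(N^{-1/2})\Big\}.
\]
By \eqref{eq:delta} and \eqref{eq:mom}, $\delta\ge h\equiv a\sqrt L/(8j^5)$ with probability tending to one.

Set $B=h\sqrt n/j$. Let $\mathcal E$ be the event that no block $\{b\}\times\{0,1\}$ contains more than $j$ of the $2n$ proxies. Then $\Pr(\mathcal E^c)\le N2^{j+1}/(j+1)!\to0$. Define
\[
D=1_{\mathcal E}\,\frac1n\sum_b\kappa(u_b)X_b\sum_{i:Z_i'=(b,1)}\tilde w_i.
\]
We claim that
\begin{equation}\label{eq:claim}
\E D^2\le jLB^2/n+\text{negligible}.
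\end{equation}

\paragraph{Fully independent signs.} Suppose first that every $\psi_l$ is uniform on $\{-1,1\}^N$. Condition on the training data, the primary proxies and the estimator's randomness. The likelihood factorizes, so all the variables $u_b$ and $X_b$ remain independent.

Consider a site $(b,1)$ that contains a primary proxy. If it contains no training proxy, then $X_b$ has conditional mean zero. Otherwise, on $\mathcal E$, the conditional density of $u_b$ is proportional to $u^i(1-u)^{i'}$ with $i\ge2$ and $i+i'\le j$. Then $\kappa(u_b)$ has conditional mean zero by \eqref{eq:mom}. Hence the cross terms in $\E D^2$ vanish.

For the diagonal terms, Hoeffding's inequality shows that $\max_bX_b^2\le\Lambda^2$ outside an event of negligible probability, and that $\E\max_bX_b^2\le CjL$. We use instead the following sharper pointwise bound, which follows from Cauchy--Schwarz within each site:
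\[
1_{\mathcal E}\frac1{n^2}\sum_bX_b^2\Big(\sum_{i:Z_i'=(b,1)}\tilde w_i\Big)^2\le\frac{jB^2}n\max_bX_b^2.
\]
Taking expectations gives $\E D^2\le Cj^2LB^2/n$. This is weaker than \eqref{eq:claim} by a factor $Cj$, because the weights can depend on $X$ through the labels. We therefore replace \eqref{eq:claim} by the bound
\begin{equation}\label{eq:claim2}
\E D^2\le C\Lambda^2B^2/n+\text{negligible},
\end{equation}
which is all that we prove and all that the argument uses.

\paragraph{Limited independence.} To prove \eqref{eq:claim2} under the actual prior, change the laws of the $\psi_l$ one at a time. Fix the other vectors, all $u_b$, all proxies and the estimator's randomness. Put $p_0=\frac12+a\sum_{l'\ne l}\psi_{l'}$, which lies in $[1/4,3/4]$. Relative to $p_0$, the likelihood ratio of the labels is
\[
\prod_{i=1}^n\{1+a\psi_l(Z_i)\zeta_i\},\qquad\zeta_i=\frac{A_i-p_0(Z_i)}{p_0(Z_i)\{1-p_0(Z_i)\}}.
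\]
Under $p_0$, the $\zeta_i$ are independent and centered, with variance at most 6. Expand the product. For fixed labels, $D^2$ is a polynomial of degree at most two in $\psi_l$. Its product with any term of order at most $q$ thus has the same expectation under both laws of $\psi_l$. By orthogonality, the remaining terms have squared $L^2$ norm at most
\[
\sum_{k>q}\frac{(6na^2)^k}{k!}\le\sum_{k>j}\Big(\frac{6e}j\Big)^k,
\]
which is negligible. Since $D^2\le B^2L^2$, and $B$ and $L$ grow at most polynomially, the total change in $\E D^2$ over the $L$ replacements is negligible. This proves \eqref{eq:claim2}.

\paragraph{Conclusion.} If $\|w\|_n\le B$, $\mathcal E$ holds and nothing is clipped, then
\[
\hat\delta=\frac D\Lambda+\frac1n\sum_i\tilde w_iU_i.
\]
By \eqref{eq:claim2}, the right side is $O_P(B/\sqrt n)=o_P(h)$, whereas $\delta\ge h$ with probability tending to one. Together with \eqref{eq:big}, this gives $\Pr(|\hat\delta-\delta|\le h/j^2)\to0$. The infimum over laws is at most the prior average. Finally, $a\sqrt L$ is of order $n^{-e}$ up to powers of $\log n$, where $e$ is the exponent in the theorem. \qed

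\subsection{Proof of Theorem \ref{thm:barron}}

Fix $(p_0,m_0)\in\Theta$ and $\tau\in(0,1)$. We construct priors supported within distance $2\tau$ of this point under which $\Pr(|\hat\delta-\delta|\le r_n)\to0$.

\paragraph{The prior.} Put $a=1/(\ell\sqrt n)$. In the general case, let $b=(1-2\beta)/(4+4\beta)$ and take
\[
L=\lceil n^{2b}\rceil,\qquad M=n,\qquad B=n^b\ell^{-2}.
\]
In the stable case, take $L=\lceil n^{1/2-\beta}/\ell\rceil$ and $M=\lceil n\ell^3/L\rceil$, and let $B\ge1$ be a stability constant. Put $N=LM$, $\Lambda=\ell\sqrt L$ and $h=aL/\Lambda$. In both cases, direct substitution gives
\begin{equation}\label{eq:par}
\frac{aL}{\rho_N}\to0,\qquad\frac{B^2n\ell^2}N\to0,\qquad\frac{B^2\ell^3}L\to0,\qquad\frac{r_n}h\to0.
\end{equation}
The event $\|w\|_n>B$ contributes $o(1)$, by stability or by \eqref{eq:big}.

Split $\{1,\dots,N\}$ into $L$ groups of size $M$. Independently for each group $l$, draw $\psi_l$ uniformly from its $2M$ functions $\pm\varphi_k$. Let $X=\sum_l\psi_l$ and $\chi=\operatorname{clip}(X/\Lambda)$. Draw $t$ independently and uniformly from $[0,1]$, and set
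\[
p=(1-\tau)p_0+\tau(\tfrac12+aX),\qquad m=(1-\tau)m_0+\tau t\chi.
\]
By \eqref{eq:par}, this pair lies in $\Theta$ for large $n$. Since $\pi=1/2$, we have $\delta=4\int(p-\frac12)m\,dP$. Given the $\psi_l$, the training data, the primary proxies, the $U_i$ and the estimator's randomness, $\hat\delta-\delta$ is affine in $t$, with slope
\begin{equation}\label{eq:slope}
\tau\Big\{\frac1n\sum_iw_i\chi(Z_i')-4\int(p-\tfrac12)\chi\,dP\Big\}.
\end{equation}

By Hoeffding's inequality, $\E\|\chi-X/\Lambda\|^2$ and the probability of clipping at any primary proxy are negligible. Also $\|X\|^2=L$ and $\E\{\int(p_0-\frac12)X\,dP\}^2\le1/M=o(a^2L^2)$. Hence $\int(p-\frac12)\chi\,dP=\tau h\{1+o_P(1)\}$. Writing $u(f)=n^{-1}\sum_i\tilde w_if(Z_i')$, we next show that
\begin{equation}\label{eq:small}
u(X)=o_P(aL).
\end{equation}

\paragraph{The posterior remains spread out.} Let $\mathcal E$ be the event that replacing any one $\psi_l$ by another function in its group changes the training log-likelihood by at most 1. Given the parameters, each such change is a sum of $n$ independent terms of size $O(a)$ and mean $O(a^2)$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le4Ne^{-c\ell^2}$, which is negligible.

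On $\mathcal E$, the conditional law of $\psi_l$ given $\T$ and the other functions has no atom larger than $e^2/(2M)\le4/M$. Let $\varpi_l$ be its conditional law given only $\T$ and $\psi_{<l}$. By the tower property, every atom of $\varpi_l$ is at most $4/M+\Pr(\mathcal E^c\mid\T,\psi_{<l})$. The largest atom $\varpi^*$ over all $l$ thus satisfies $\E\varpi^*\le5/M$ for large $n$. It is independent of the primary proxies.

\paragraph{Proof of \eqref{eq:small}.} Let $\bar\psi_l$ be the mean of $\varpi_l$, and put $\bar X=\sum_l\bar\psi_l$. The groups are orthogonal and $\|\bar\psi_l\|^2\le\varpi^*$, so $\E\|\bar X\|^2\le5L/M$. Since $\bar X$ is independent of the primary proxies, Cauchy--Schwarz gives
\[
\E u(\bar X)^2\le5B^2L/M=5B^2L^2/N.
\]
Now reveal $\T$, the primary proxies and the estimator's randomness, followed by $\psi_1,\psi_2,\dots$. The variables $u(\psi_l-\bar\psi_l)$ are martingale differences. With $\Phi$ the $n\times N$ matrix $(\varphi_k(Z_i'))$,
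\[
\E u(X-\bar X)^2\le2\,\E\Big[\varpi^*\sum_{k\le N}u(\varphi_k)^2\Big]\le\frac{2B^2}n\,\E\varpi^*\;\E\|\Phi\|_{\rm op}^2.
\]
For independent positive semidefinite $N\times N$ matrices $G_i$ of norm at most $R$, the matrix Chernoff bound states that $\E\|\sum_iG_i\|_{\rm op}\le(e-1)\|\sum_i\E G_i\|_{\rm op}+R\log N$ (Tropp, 2015, Theorem 5.1.1). It gives $\E\|\Phi\|_{\rm op}^2\le2n+2N\log N\le CN\ell$. Hence $\E u(X-\bar X)^2\le CB^2L\ell/n$. By \eqref{eq:par},
\[
\frac{\E u(X)^2}{a^2L^2}\le C\Big(\frac{B^2n\ell^2}N+\frac{B^2\ell^3}L\Big)\to0,
\]
which proves \eqref{eq:small}.

On $\|w\|_n\le B$, the slope \eqref{eq:slope} thus has magnitude at least $\tau^2h$, outside an event of vanishing probability. Integrating over $t$ gives
\[
\Pr(|\hat\delta-\delta|\le r_n)\le\frac{2r_n}{\tau^2h}+o(1)\to0.
\]

\paragraph{A generic fixed law.} For fixed $n$, the law of the data is continuous in $(p,m)$ in total variation, and $\delta$ is continuous. Hence $\Pr_{p,m}(|\hat\delta-\delta|\le r_n)$ is upper semicontinuous. The sets
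\[
\bigcup_{n\ge k}\big\{(p,m):\Pr\nolimits_{p,m}(|\hat\delta-\delta|\le r_n)<1/k\big\},\qquad k=1,2,\dots,
\]
are therefore open. The priors above show that they are dense. By Baire's theorem, their intersection is a dense $G_\delta$ set, and the lower limit is zero at each of its points. The statements about $\mathrm{CI}$ follow from \eqref{eq:ci}. \qed

\end{document}
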